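# Sharp worst-case evaluation complexity of non-monotone gradient-related algorithms with Goldstein linesearches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case cost of reducing the gradient norm below $\epsilon$ is determined, up to constant factors, for gradient-related methods using a non-monotone Goldstein linesearch with memory $M$. The objective is bounded below, possibly non-convex, and has a Hölder continuous gradient. If the gradient is $L$-Lipschitz, the initial gap is $\Delta$ and $K=L\Delta\epsilon^{-2}$ is large enough, a warm-started linesearch needs of the order of
$$K\sum_{j=0}^M\min[2^j,\log_2(2+K)]$$
evaluations, plus a logarithmic start-up cost. In unrestricted dimension, no deterministic linesearch enforcing the same conditions improves on the displayed order, even along steepest-descent directions. The exact order is also found for the algorithm of Cartis, Sampaio and Toint, which sharpens their iteration bound and corrects their evaluation bound. A safeguard that shortens the memory when necessary reduces the displayed term to $O(K)$, uniformly in $M$.

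**Keywords:** non-convex optimization; evaluation complexity; non-monotone linesearch; Goldstein conditions; lower bounds

## 1. Introduction

Non-monotone linesearches, introduced by Grippo et al. [1], compare a trial value of the objective with the largest of the last $M+1$ accepted values. Their worst-case analysis was initiated by Cartis, Sampaio and Toint [2], who considered gradient-related directions, Lipschitz gradients and a Goldstein linesearch started from a fixed stepsize $t_{\rm ini}$. With $K$ as above and $\lambda=|\log_2(Lt_{\rm ini})|$, the leading term in their Theorem 3.4 has order
$$(M+1)\,K\,(1+\lambda)\max\Big[1,\frac1{Lt_{\rm ini}}\Big]. \tag{1.1}$$
That theorem is worded for iterations, and its proof concludes that the same number bounds the function evaluations.

Several related results have appeared since. Grapiglia and Sachs [3,4] analysed general non-monotone Armijo rules, and showed that backtracking from an enlarged previous stepsize costs at most about two evaluations per iteration on average. Their linesearches do not enforce the second Goldstein inequality. Neumaier and Kimiaei [5] obtained complexity bounds for a monotone variant of Goldstein's search. Gratton et al. [6] refined $O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ for a fixed objective, and noted that their argument applies to the reference iterations of [2]. Ding et al. [7] gave a bound linear in $M$ for non-monotone direct search. For $\nu$-Hölder gradients, the order $\epsilon^{-(1+\nu)/\nu}$ is known for monotone methods [8,9]. The lower bounds of [10,11] settle the power of $\epsilon$ in the Lipschitz case but do not involve the memory. To our knowledge, the exact evaluation complexity of the methods in [2] has remained unknown.

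We determine it here for every Hölder exponent. In the Lipschitz case, put $\Phi=\sum_{j=0}^M\min[2^j,\log_2(2+K)]$. For $K$ large enough, the worst case over dimensions, objectives and admissible directions is as follows.

- The algorithm of [2] takes $\Theta((M+1)K)$ iterations, whatever $t_{\rm ini}$, and $\Theta(K\Phi+(M+1)K\lambda)$ evaluations. The last factor of (1.1) is therefore unnecessary, but its linear dependence on $M$ is false for evaluations.
- A warm start gives $\Theta(K\Phi+\lambda)$ evaluations. Every deterministic linesearch enforcing the same conditions with fixed memory needs $\Omega(K\Phi)$.
- A modified algorithm with safeguarded memory needs $O(K+\lambda)$ evaluations, for any $M$.

For a fixed objective and memory, we also strengthen the $o(\epsilon^{-2})$ estimate of [6] to an integrability property of the evaluation count.

The algorithms are described in Section 2. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 discusses what remains open.

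## 2. The problem and algorithms

Our problem is
$$\min_{x\in\mathbb R^n}f(x), \tag{2.1}$$
under two standing assumptions.

**AF0** There is a constant $\kappa_{\rm lbf}$ such that $f\ge\kappa_{\rm lbf}$ on $\mathbb R^n$.

**AF1** The gradient $g=\nabla f$ exists and is continuous on $\mathbb R^n$.

We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $\Delta=f_0-\kappa_{\rm lbf}$. Norms are Euclidean and logarithms are in base 2. The directions satisfy
$$\sigma_k\overset{\rm def}=-\langle g_k,d_k\rangle\ge\kappa_1\|g_k\|^2\quad\text{and}\quad\|d_k\|\le\kappa_2\|g_k\| \tag{2.2}$$
for constants $0<\kappa_1\le\kappa_2$. Given $0<\alpha<\beta<1$ and a reference value $R_k\ge f_k$, a stepsize $t>0$ is *acceptable* if
$$f(x_k+td_k)\le R_k-\alpha t\sigma_k \tag{2.3}$$
and
$$f(x_k+td_k)\ge R_k-\beta t\sigma_k. \tag{2.4}$$
It is *long* if (2.3) fails and *short* if (2.4) fails. For a fixed integer memory $M\ge0$, the reference value is
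$$R_k=\max_{0\le j\le M}f_{k-j},\qquad\text{where } f_i=f_0\text{ for }i<0. \tag{2.5}$$

> **Algorithm 2.1: Goldstein linesearch with fixed memory.**
>
> **Step 0: Initialization.** Given $x_0$, $\epsilon>0$, $t_{\rm ini}>0$, $M$, $\alpha$ and $\beta$, evaluate $f_0$ and $g_0$. Set $k=0$.
>
> **Step 1: Termination.** Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2: Direction and reference.** Pick $d_k$ satisfying (2.2), and define $R_k$ by (2.5).
>
> **Step 3: First trial.** Set $t=t_k^0$, $t_{\rm low}=0$ and $t_{\rm up}=\infty$.
>
> **Step 4: Test.** Evaluate $f(x_k+td_k)$. If $t$ is acceptable, go to Step 6. If it is long, set $t_{\rm up}=t$. If it is short, set $t_{\rm low}=t$.
>
> **Step 5: Next trial.** Replace $t$ by $2t$ if $t_{\rm up}=\infty$, and by $\frac12(t_{\rm low}+t_{\rm up})$ otherwise. Go to Step 4.
>
> **Step 6: Update.** Set $t_k=t$ and $x_{k+1}=x_k+t_kd_k$. Evaluate $g_{k+1}$, increase $k$ by one and go to Step 1.

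The *cold start* $t_k^0=t_{\rm ini}$ produces exactly the trial points of [2, Algorithm 2.1]. The *warm start* uses $t_0^0=t_{\rm ini}$ and $t_k^0=t_{k-1}$ for $k\ge1$, in the spirit of [3,4].

Our second algorithm lets the memory vary, as already permitted in [1]. It monitors the accumulated predicted decrease, an idea used by Toint [12] in non-monotone trust-region methods.

> **Algorithm 2.2: Goldstein linesearch with safeguarded memory.**
>
> Choose $\eta\in(0,\alpha)$ and $M\in\{0,1,\dots,\infty\}$. Run Algorithm 2.1 with the warm start, replacing (2.5) by $R_k=\max_{0\le j\le m_k}f_{k-j}$. Here $m_k$ is the largest integer in $[0,\min[k,M]]$ for which this maximum does not exceed
> $$B_k=f_0-\eta\sum_{i<k}t_i\sigma_i .$$

We denote by $k(\epsilon)$ the first index with $\|g_k\|\le\epsilon$, and by $n_k$ the number of function evaluations at iteration $k$. Apart from Step 0, the algorithms evaluate $k(\epsilon)$ gradients and
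$$N(\epsilon)=\sum_{k<k(\epsilon)}n_k$$
function values.

## 3. Worst-case evaluation complexity analysis

Our smoothness assumption reduces to that of [2] when $\nu=1$. The algorithms use neither of its constants.

**AF2** There are $L>0$ and $\nu\in(0,1]$ such that $\|g(x)-g(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathbb R^n$.

Throughout, $C$ and $c$ are positive constants that depend only on $\alpha,\beta,\kappa_1,\kappa_2,\nu$ and may change between occurrences. The natural units of stepsize and decrease are
$$\tau=(\epsilon^{1-\nu}/L)^{1/\nu}\quad\text{and}\quad u=\tau\epsilon^2 .$$
We set
$$K=\frac\Delta u=\frac{L^{1/\nu}\Delta}{\epsilon^{(1+\nu)/\nu}},\qquad \lambda=\Big|\log\frac{t_{\rm ini}}\tau\Big|,\qquad \Phi=\sum_{j=0}^M\min\big[(1+\nu)^j,\log(2+K)\big].$$

Let $\phi_k(t)=f(x_k+td_k)$ and $\kappa=\kappa_2^{1+\nu}/\kappa_1$. If $\|g_k\|\ge\epsilon$, then AF2 and (2.2) give, for $t\ge0$,
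$$\phi_k'(t)\le-\sigma_k+Lt^\nu\|d_k\|^{1+\nu}\le\sigma_k\big(-1+\kappa(t/\tau)^\nu\big). \tag{3.1}$$
Integration yields
$$\phi_k(t)\le f_k-t\sigma_k+\frac{\kappa}{1+\nu}(t/\tau)^\nu\,t\sigma_k. \tag{3.2}$$
We begin with the Hölder form of [2, Lemma 3.1].

**Lemma 3.1.** *Suppose that AF0–AF2 hold, $\|g_k\|\ge\epsilon$ and $R_k\ge f_k$. Every $t>0$ satisfying (2.4) obeys*
$$t\ge\kappa_{\rm low}\tau,\qquad\text{where}\quad\kappa_{\rm low}=\big((1+\nu)(1-\beta)/\kappa\big)^{1/\nu}.$$

*Proof.* By (2.4), $\phi_k(t)\ge f_k-\beta t\sigma_k$. Comparing with (3.2) gives $(1+\nu)(1-\beta)\le\kappa(t/\tau)^\nu$. □

We next bound the cost of one linesearch in terms of
$$\ell_k=\log(2+t_k/\tau)\ge1.$$

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, the linesearch terminates, and*
$$|\log(t_k/\tau)|\le C\ell_k,\qquad n_k\le|\log(t_k^0/\tau)|+C\ell_k .$$

*Proof.* Small stepsizes are short by Lemma 3.1, and large ones are long by AF0. The initial phase of repeated doubling or halving is therefore finite. It ends either at an acceptable stepsize or with a bracket $[w,2w]$ in which $w$ is short and $2w$ is long.

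In the second case, consider any bracket $[l,r]\subseteq[w,2w]$ with $l$ short and $r$ long. Then
$$\phi_k(r)+\alpha r\sigma_k>R_k\quad\text{and}\quad\phi_k(l)+\alpha l\sigma_k<R_k-(\beta-\alpha)l\sigma_k .$$
Subtracting and using (3.1), we find
$$(\beta-\alpha)w\sigma_k<\int_l^r\big(\phi_k'(t)+\alpha\sigma_k\big)\,dt\le(r-l)\,\kappa\sigma_k(2w/\tau)^\nu .$$
A $j$-th bisection takes place in a bracket of length $2^{1-j}w$, so it requires
$$2^{j-1}<\frac{\kappa(2w/\tau)^\nu}{\beta-\alpha}.$$
Hence bisection terminates. Since $w\le t_k$, it uses at most $C\ell_k$ evaluations.

The last trial of the initial phase is within a factor two of $t_k$. That phase thus uses at most $2+|\log(t_k^0/\tau)|+|\log(t_k/\tau)|$ evaluations. Finally, $|\log(t_k/\tau)|\le C\ell_k$ because $t_k/\tau\ge\kappa_{\rm low}$. □

An expensive step lands far below the reference value. This gain may be lost, since later iterates can climb back before the reference value changes. The next lemma limits the speed of that climb. Define
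$$h_k=(R_k-f_{k+1})/u\quad\text{and}\quad\kappa_{\rm dec}=\alpha\kappa_1\kappa_{\rm low}.$$

**Lemma 3.3.** *Suppose that AF0–AF2 hold and Algorithm 2.1 is used. Then $\{R_k\}$ is non-increasing and, for $k<k(\epsilon)$,*
$$\kappa_{\rm dec}\le\alpha\kappa_1t_k/\tau\le h_k\le K. \tag{3.3}$$
*If also $k\ge1$, then*
$$h_{k-1}\le(R_{k-1}-R_k)/u+Ch_k^{1+\nu}. \tag{3.4}$$

*Proof.* Condition (2.3) gives $uh_k\ge\alpha t_k\sigma_k\ge\alpha\kappa_1t_k\epsilon^2$. In particular $f_{k+1}<R_k$, so that $R_{k+1}\le R_k\le f_0$. Lemma 3.1 and AF0 now give (3.3).

For (3.4), write
$$h_{k-1}=\frac{R_{k-1}-R_k}u+h_k+\frac{f_{k+1}-f_k}u .$$
The second term is at most $\kappa_{\rm dec}^{-\nu}h_k^{1+\nu}$. By (3.2), the third is at most
$$\kappa\Big(\frac{t_k}\tau\Big)^\nu\frac{t_k\sigma_k}u\le\kappa\Big(\frac{h_k}{\alpha\kappa_1}\Big)^\nu\frac{h_k}\alpha .\qquad\square$$

We now use the chain of predecessors from [2]. To account for the iterations outside the chain, we apply (3.4) backwards from each of its members. A qualitative backward induction of this kind appears in [1].

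**Lemma 3.4.** *Under the assumptions of Lemma 3.3, all integers $0\le a<b\le k(\epsilon)$ satisfy*
$$b-a\le\frac{M+1}{\kappa_{\rm dec}}\,\frac{R_a-f_b}u\qquad\text{and}\qquad\sum_{k=a}^{b-1}\ell_k\le C\,\Phi\,\frac{R_a-f_b}u .$$

*Proof.* Let $q_0=b$. While $q_i>a$, choose $q_{i+1}\in[q_i-1-M,\,q_i-1]$ with $f_{q_{i+1}}=R_{q_i-1}$. Let $m$ be the first index with $q_m\le a$. Put $y_i=f_{q_i}$ for $i\le m$, and $y_{m+1}=R_a$. By Lemma 3.3,
$$y_{i+1}-y_i=uh_{q_i-1}\ge\kappa_{\rm dec}u\quad(i<m),\qquad y_m=R_{q_{m-1}-1}\le y_{m+1}.$$
Thus $m\kappa_{\rm dec}u\le R_a-f_b$. The first assertion follows because $b-a\le m(M+1)$.

For $0\le i<m$, define
$$I_i=\{k:\max[a,q_{i+1}]\le k<q_i\}\quad\text{and}\quad E_i=(y_{i+2}-y_i)/u.$$
The sets $I_i$ partition $\{a,\dots,b-1\}$, and each has at most $M+1$ elements. Moreover,
$$E_i\ge\kappa_{\rm dec}\quad\text{and}\quad\sum_{i<m}E_i\le2(R_a-f_b)/u. \tag{3.5}$$

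Fix $i$. Since the reference values are non-increasing, $y_{i+1}\le R_k\le y_{i+2}$ for all $k\in I_i$. Denoting the constant in (3.4) by $C_1$, we obtain
$$h_{q_i-1}\le E_i,\qquad h_{k-1}\le E_i+C_1h_k^{1+\nu}\quad\text{if }k-1,k\in I_i.$$
Set $C_2=\max[2,(1+C_1)^{1/\nu}]$ and $\zeta_k=C_2\max[1,E_i,h_k]$. Then $\zeta_{k-1}\le\zeta_k^{1+\nu}$ within $I_i$. For $k=q_i-1-j\in I_i$, it follows from (3.3) and (3.5) that
$$\ell_k\le C\log\zeta_k\le C(1+\nu)^j\log\big(C_2\max[1,E_i]\big)\le C(1+\nu)^jE_i .$$
The same two relations also give $\ell_k\le C\log(2+K)\le CE_i\log(2+K)$. Taking the smaller bound for each $j$ yields $\sum_{k\in I_i}\ell_k\le C\Phi E_i$. We conclude by summing over $i$ and using (3.5). □

The main upper bound follows.

**Theorem 3.5.** *Suppose that AF0–AF2 hold. For every $\epsilon>0$, Algorithm 2.1 with either start satisfies*
$$k(\epsilon)\le(M+1)K/\kappa_{\rm dec}. \tag{3.6}$$
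*Moreover,*
$$N(\epsilon)\le CK\big(\Phi+(M+1)\lambda\big)\quad\text{with the cold start}, \tag{3.7}$$
$$N(\epsilon)\le CK\Phi+\lambda\quad\text{with the warm start}. \tag{3.8}$$

*Proof.* Lemma 3.4 with $a=0$ bounds every integer $b\le k(\epsilon)$, which proves (3.6). It then gives $\sum_{k<k(\epsilon)}\ell_k\le CK\Phi$. By Lemma 3.2, $n_k\le\lambda+C\ell_k$ for the cold start. For the warm start, $n_0\le\lambda+C\ell_0$ and $n_k\le C(\ell_{k-1}+\ell_k)$ for $k\ge1$. Summation proves (3.7) and (3.8). □

When $\nu=1$, the bound (3.6) reads
$$k(\epsilon)\le\frac{(M+1)\kappa_2^2}{2\alpha(1-\beta)\kappa_1^2}\,\frac{L\Delta}{\epsilon^2},$$
which is free of both factors in (1.1) that involve $t_{\rm ini}$. In this case $\Phi=2^{M+1}-1$ if $2^M\le\log(2+K)$, while $\Phi$ has order $M\log(2+K)$ if $M\ge2\log\log(2+K)$.

The safeguard removes the dependence on $M$ altogether.

**Theorem 3.6.** *Suppose that AF0–AF2 hold. For every $M\le\infty$ and $\epsilon>0$, Algorithm 2.2 is well defined and satisfies*
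$$k(\epsilon)\le\frac K{\eta\kappa_1\kappa_{\rm low}}\quad\text{and}\quad N(\epsilon)\le\frac{CK}\eta+\lambda .$$
*If it is stopped only when $g_k=0$, then $\sum_k\|g_k\|^{(1+\nu)/\nu}\le L^{1/\nu}\Delta/(\eta\kappa_1\kappa_{\rm low})$.*

*Proof.* We have $f_0=B_0$. If $f_k\le B_k$, then $m_k$ exists and $f_k\le R_k\le B_k$. The linesearch terminates by Lemma 3.2, and (2.3) gives $f_{k+1}\le B_k-\alpha t_k\sigma_k\le B_{k+1}$. By induction, $B_k\ge f_k\ge\kappa_{\rm lbf}$ for all $k$. Hence
$$\sum_kt_k\sigma_k\le\Delta/\eta, \tag{3.9}$$
and so $\sum_{k<k(\epsilon)}t_k/\tau\le K/(\eta\kappa_1)$.

Lemma 3.1 now gives the iteration bound, and also $\ell_k\le Ct_k/\tau$. The evaluation bound follows from Lemma 3.2, as in the proof of (3.8). For the last assertion, apply Lemma 3.1 with $\epsilon=\|g_k\|$ to each term of (3.9). □

For fixed $\eta$ and $\nu=1$, the term $K$ matches the dimension-free lower bound of Carmon et al. [11]. This order is already known for backtracking methods that are monotone or have summable non-monotonicity terms [3,4]. Theorem 3.6 attains it with both Goldstein conditions and no upper limit on the memory.

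We close this section by returning to fixed memory and letting $\epsilon$ tend to zero along a single run.

**Corollary 3.7.** *Suppose that AF0–AF2 hold. Fix a run of Algorithm 2.1 that is stopped only when $g_k=0$, and assume that it uses the warm start or that $\nu=1$. Then*
$$\int_0^1\epsilon^{1/\nu}N(\epsilon)\,d\epsilon<\infty .$$

*Proof.* In this proof, constants in $O(\cdot)$ may depend on the problem and on all algorithmic parameters except $\epsilon$. Let $p=1+1/\nu$ and $\epsilon_i=2^{-i}$. For $i\ge1$, set $a=k(\epsilon_{i-1})$ and $b=k(\epsilon_i)$, and evaluate $\tau,u,\lambda,\ell_k$ at $\epsilon_i$. Then $\Phi=O(1)$ and $\lambda=O(i)$, and (3.3) gives $\ell_k=O(i)$ for $k<b$.

Choose $b'\in[b-M,b]$ with $f_{b'}=R_b$. If $b'>a$, apply Lemma 3.4 to the pair $(a,b')$. In either case, at most $M$ indices of $[a,b)$ remain, so
$$\sum_{k=a}^{b-1}\ell_k=O\big(2^{ip}(R_a-R_b)+i\big).$$
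By Lemma 3.2, the same estimate holds for $N(\epsilon_i)-N(\epsilon_{i-1})$. For the cold start, this uses that $\lambda$ is constant when $\nu=1$.

The differences $R_a-R_b$ telescope over $i$, and thus $\sum_i2^{-ip}\big(N(\epsilon_i)-N(\epsilon_{i-1})\big)<\infty$. Exchanging the order of summation gives $\sum_i2^{-ip}N(\epsilon_i)<\infty$. The result follows because $N$ is non-increasing. □

Since $\epsilon^pN(\epsilon)\le p\int_0^\epsilon s^{1/\nu}N(s)\,ds$, the corollary implies $N(\epsilon)=o(\epsilon^{-p})$. It also excludes growth such as $\epsilon^{-2}/\log(1/\epsilon)$ when $\nu=1$, which an $o(\epsilon^{-2})$ bound allows.

## 4. Sharpness of the bounds

### 4.1. Two univariate examples

We first exhibit the exponential effect of the memory by Hermite interpolation, the technique of [10]. Take $\nu=1$, $d_k=-g_k$ and the cold start with $t_{\rm ini}=1$. Given $\gamma_k>0$ and integers $j_k\ge0$, set $x_0=f_0=0$ and
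$$s_k=2^{j_k}\gamma_k,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=R_k-\alpha\gamma_ks_k .$$
On the first half of $[x_k,x_{k+1}]$, let $f(x)=f_k-\gamma_k(x-x_k)$. On the second half, continue by the cubic Hermite interpolant that ends with value $f_{k+1}$ and slope $-\gamma_{k+1}$. For $x<0$, let $f(x)=-\gamma_0x$.

The trials $1,2,\dots,2^{j_k-1}$ fall in the affine part and are short, while $2^{j_k}$ is acceptable. Thus $n_k=j_k+1$. Suppose now that
$$\gamma_k\le1\le s_k\quad\text{and}\quad s_{k-1}\le s_k^2\quad\text{for all }k.$$
Since $0\le R_k-f_k\le\gamma_{k-1}s_{k-1}$, the end values of the $k$-th cubic differ by at most $\frac52s_k^2$. Its end slopes are at most 1 in modulus and its interval has length $s_k/2$. Hence $f'$ is Lipschitz with an absolute constant.

*First example.* Take $\epsilon=\frac12$, $\gamma_k=1$ and $j_k=2^{M-(k\bmod(M+1))}$. Use $P=2^{2^M}$ cycles of $M+1$ iterations, and continue $f$ beyond the last iterate by a quadratic of curvature one. If a cycle starts at index $b$, then
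$$f_{b+M+1}=R_{b+M}-2\alpha\ge f_b-2.$$
As $s_k\le P$, we may take $\Delta\le CP$. Yet $N(\epsilon)\ge2^MP$, whereas (1.1) is $O((M+1)P)$. So (1.1) cannot bound the evaluations uniformly in $M$. The argument of [2] sums the decrease only along the chain of predecessors, and this leaves the other linesearches unaccounted for.

*Second example.* Let $M\ge1$, and take $(\gamma_{2i},j_{2i})=(1,0)$ and $(\gamma_{2i+1},j_{2i+1})=(2^{-i},i)$. Then $s_k=1$, $f_{2i+1}\ge f_{2i}-1$ and $f_{2i+2}\ge f_{2i}-2^{-i}$, so $f$ is bounded below. However, $|g_{2i}|=1$ for all $i$ when the termination test is omitted. The limit $\|g_k\|\to0$ asserted at the end of [2, Section 3] can therefore fail. It does hold for Algorithm 2.2, by Theorem 3.6.

### 4.2. A lower bound for all deterministic linesearches

We now show that the factor $\Phi$ is caused by conditions (2.3)–(2.5) themselves. A *linesearch procedure* is any deterministic rule that proposes stepsizes $t>0$, receives $f$ and $g$ at each point $x_k+td_k$, and selects one of its acceptable trials. It may use all earlier information and all problem constants. We require it to make its selection after finitely many trials on every problem with these constants.

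We write $[\,\cdot\,]_\nu$ for the $\nu$-Hölder seminorm. We shall use the dimension-free form of the Whitney–Glaeser theorem due to Azagra and Mudarra [13].

**Extension theorem.** *Let $X\subseteq\mathbb R^n$. Suppose that $F:X\to\mathbb R$ and $G:X\to\mathbb R^n$ satisfy, for all $y,z\in X$,*
$$\|G(z)-G(y)\|\le A\|z-y\|^\nu,\qquad|F(z)-F(y)-\langle G(y),z-y\rangle|\le A\|z-y\|^{1+\nu}. \tag{4.1}$$
*Then $F$ has a $C^1$ extension to $\mathbb R^n$ with $\nabla F=G$ on $X$ and $[\nabla F]_\nu\le C_\nu A$, where $C_\nu$ depends only on $\nu$.*

Fix $T\ge1$ and let $n=T+2$. Choose unit vectors $v_0,\dots,v_T$ such that
$$\langle v_i,v_{i+1}\rangle=-\tfrac14,\qquad\langle v_i,v_j\rangle=\tfrac1{16}\quad(|i-j|\ge2).$$
They exist because the quadratic form of the prescribed Gram matrix is
$$\tfrac1{16}\Big(\sum\xi_i\Big)^2+\tfrac{15}{16}\sum\xi_i^2-\tfrac{10}{16}\sum\xi_i\xi_{i+1}\ \ge\ \tfrac1{16}\Big(\sum\xi_i\Big)^2+\tfrac5{16}\sum\xi_i^2. \tag{4.2}$$
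Let $e$ be a unit vector orthogonal to all of them. For $k<T$ and $p\in\mathbb R$, define
$$\Gamma_k(p)=\min[p,0]\,v_k-4\max[p,0]\,v_{k+1}+\max[1-|p|,0]\,e .$$
This will be the gradient wherever the slope along $v_k$ is $p$. The map $\Gamma_k$ is 5-Lipschitz, and
$$\langle\Gamma_k(p),v_k\rangle=p,\qquad\tfrac12<\|\Gamma_k(p)\|\le4|p|+1. \tag{4.3}$$
For $p\ge1$ and $k+1<T$, we also have $\Gamma_k(p)=-4pv_{k+1}=\Gamma_{k+1}(-4p)$.

The next lemma realizes a chain of univariate functions along successive steepest-descent rays.

**Lemma 4.1.** *Let $m<T$, $A\ge1$, $\rho\ge1$ and $s_0,\dots,s_{m-1}>0$. Let $\varphi_0,\dots,\varphi_m\in C^1[0,\infty)$ satisfy $[\varphi_k']_\nu\le A$ and $|\varphi_k|\le A\rho^{1+\nu}$. Suppose that, for $k<m$,*
$$\varphi_{k+1}(0)=\varphi_k(s_k),\qquad\varphi_{k+1}'(0)=-4\varphi_k'(s_k)\le-4,\qquad|\varphi_k'(0)|\le As_k^\nu .$$
*Put $z_0=0$ and $z_{k+1}=z_k+s_kv_k$. Then there is $F\in C^1(\mathbb R^n)$ with $[\nabla F]_\nu\le CA$ and $|F|\le CA\rho^{1+\nu}$ such that*
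$$F(z_k+sv_k)=\varphi_k(s),\qquad\nabla F(z_k+sv_k)=\Gamma_k(\varphi_k'(s))\qquad(s\ge0,\ k\le m). \tag{4.4}$$

*Proof.* Let $Y$ be the union of the rays $\{z_k+sv_k:s\ge0\}$. Take $y=z_i+sv_i$ and $z=z_j+s'v_j$ with $i<j$. Then $z-y=\sum_{k=i}^j\xi_kv_k$, where $\xi_i=s_i-s$, $\xi_j=s'$ and $\xi_k=s_k$ for $i<k<j$. Only $\xi_i$ can be negative. By (4.2), the path from $y$ to $z$ in $Y$ therefore has length
$$\sum|\xi_k|\le\Big|\sum\xi_k\Big|+2|\xi_i|\le8\|z-y\|. \tag{4.5}$$
In particular, two rays meet only if they are consecutive, and then only at their junction. The data in (4.4) agree there, so they define functions $F$ and $G$ on $Y$.

On each ray, $[G]_\nu\le5A$. For $1\le k<m$, we thus have
$$\|G(z_k)\|=|\varphi_k'(0)|\le As_k^\nu\quad\text{and}\quad\|G(z_{k+1})\|\le6As_k^\nu.$$
If $j\ge i+2$, it follows that
$$\|G(z)-G(y)\|\le5A|\xi_i|^\nu+As_{i+1}^\nu+6As_{j-1}^\nu+5A\xi_j^\nu .$$
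If $j=i+1$, this holds without the two middle terms. By (4.5), $[G]_\nu\le CA$ on $Y$.

By (4.3), $F(z)-F(y)-\langle G(y),z-y\rangle$ is the line integral of $G-G(y)$ along the path from $y$ to $z$. Using (4.5) again, we see that (4.1) holds on $Y$ with constant $CA$. The same argument covers two points on one ray.

Next,
$$\rho|\varphi_k'(s)|\le|\varphi_k(s+\rho)-\varphi_k(s)|+A\rho^{1+\nu}\le3A\rho^{1+\nu},$$
so that $\|G\|\le13A\rho^\nu$ on $Y$. Set $F=0$ and $G=0$ on $Y'=\{x:\operatorname{dist}(x,Y)\ge\rho\}$. The bounds on $|F|$ and $\|G\|$ show that (4.1) holds on $Y\cup Y'$ with constant $CA$, and the extension theorem applies. Every point outside $Y'$ is within distance $\rho$ of $Y$, so Taylor's formula gives $|F|\le CA\rho^{1+\nu}$ everywhere. □

We now build the univariate pieces. The function $\delta_\theta$ below is the depth of the objective under the reference value. Its acceptable points lie on a ramp whose position $\theta$ will be hidden from the linesearch.

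**Lemma 4.2.** *Let $S\ge1$, $\gamma\ge4$, $p\ge1$ and $D\ge0$ satisfy*
$$D\le8S^{1+\nu},\qquad\gamma\le4S^\nu,\qquad p^{1+\nu}\le(\gamma S)^\nu, \tag{4.6}$$
*and put $W=4\gamma S/p$. There are functions $\delta_\theta\in C^1[0,\infty)$, for $\theta\in[S,2S]$, with the following properties.*

*(a) $\delta_\theta(0)=D$, $\delta_\theta'(0)=\gamma$, $0\le\delta_\theta\le D+4\gamma S$ and $[\delta_\theta']_\nu\le C$.*

*(b) If $s>0$ and $\alpha\gamma s\le\delta_\theta(s)\le\beta\gamma s$, then*
$$\theta<s\le\min[\theta+W/2,\,2S/\alpha],\qquad\delta_\theta(s)\le2\gamma S,\qquad\delta_\theta'(s)=-p.$$

*(c) For fixed $s$, the pair $(\delta_\theta(s),\delta_\theta'(s))$ is constant on $\{\theta\le s-W\}$ and constant on $\{\theta\ge s+W\}$.*

*Proof.* Fix a smooth non-increasing function $\psi$ that equals 1 on $(-\infty,-1]$, vanishes on $[1,\infty)$, and satisfies $\psi(w)=\frac12-w$ on $[0,\frac12-\frac\alpha4]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac13]$ and vanishes on $[\frac23,\infty)$. With $H=4\gamma S$, define
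$$r(s)=H\psi\Big(\frac{s-\theta}W\Big),\qquad q(s)=D+\gamma s-r(s),\qquad\delta_\theta(s)=r(s)+\chi(s/S)\,q(s).$$
Property (c) is immediate. The value $\delta_\theta(s)$ is a convex combination of $r(s)$ and $D+\gamma s$, and it equals $r(s)$ for $s\ge S$. This gives the first three statements of (a).

By (4.6),
$$[r']_\nu\le CpW^{-\nu}=Cp^{1+\nu}H^{-\nu}\le C,\qquad|r'|\le Cp\le CS^\nu,\qquad|r|\le CS^{1+\nu}.$$
Hence $w\mapsto S^{-1-\nu}q(Sw)$ has $C^{1,\nu}$ norm at most $C$ on $[0,1]$. The same is true of its product with $\chi$, which vanishes for $w\ge\frac23$. Rescaling completes the proof of (a).

For $0<s\le\theta$, we have $r(s)\ge H/2\ge\gamma s$, and so $\delta_\theta(s)\ge\gamma s>\beta\gamma s$. Any $s$ as in (b) therefore exceeds $\theta$. Then $\delta_\theta(s)=r(s)\le2\gamma S$, which implies $s\le2S/\alpha$. Also $\psi((s-\theta)/W)\ge\alpha\gamma S/H=\alpha/4$, so $(s-\theta)/W$ lies in $[0,\frac12-\frac\alpha4]$. Thus $s\le\theta+W/2$ and $\delta_\theta'(s)=-H/W=-p$. □

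We combine these lemmas with a resisting oracle, in the manner of Nemirovski and Yudin [14].

**Theorem 4.3.** *There are constants $c,K_0>0$, depending only on $\alpha,\beta,\kappa_1,\kappa_2,\nu$, with the following property. Let $M\ge0$ be an integer, let $\epsilon,L,\Delta>0$ satisfy $K\ge K_0$, and take $d_k=-\kappa_1g_k$.*

*(i) For every linesearch procedure enforcing (2.3)–(2.5), there is a problem satisfying AF0–AF2 with these constants on which at least $c(M+1)K$ iterations and $cK\Phi$ evaluations are made before any trial point has $\|g\|\le\epsilon$. Its dimension is $O((M+1)K)$.*

*(ii) For Algorithm 2.1 and every $t_{\rm ini}>0$, there are such problems with $N(\epsilon)\ge cK(\Phi+(M+1)\lambda)$ for the cold start, and $N(\epsilon)\ge c(K\Phi+\lambda)$ for the warm start.*

*Hence (3.6), (3.7) and (3.8) are sharp up to constant factors when $K\ge K_0$.*

*Proof.* **Scaling.** Let $A\ge40$ be a constant that also bounds $[\delta_\theta']_\nu$ in Lemma 4.2. Let $L_*$ be the resulting constant $CA$ of Lemma 4.1. Define
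$$\omega=(2L_*\epsilon/L)^{1/\nu},\qquad P=\big\lfloor K/(2L_*)^{1+1/\nu}\big\rfloor,\qquad T=P(M+1),$$
and choose $K_0$ so that $P\ge2$. We shall construct $F$ by Lemma 4.1, with $\rho=P^{1/(1+\nu)}$ and $F(0)=0$, and take
$$f(x)=2\epsilon\omega F(x/\omega),\qquad x_0=0.$$
Then $[g]_\nu\le L$ and $f\ge-2\epsilon\omega L_*P\ge-\Delta$. By (4.3), $\|g\|>\epsilon$ on all the scaled rays.

Write $F_k=F(z_k)$ and $\bar R_k=R_k/(2\epsilon\omega)$. If $x_k=\omega z_k$ and $\nabla F(z_k)=-\gamma_kv_k$, a trial stepsize $t$ corresponds to the point $z_k+sv_k$, where
$$s=2\epsilon\kappa_1\gamma_kt/\omega . \tag{4.7}$$
This trial is acceptable exactly when
$$\alpha\gamma_ks\le\bar R_k-F(z_k+sv_k)\le\beta\gamma_ks.$$

**Schedules.** Split the $T$ iterations into $P$ cycles of length $M+1$. Let $j(k)=M-(k\bmod(M+1))$ be the number of iterations that follow $k$ in its cycle. A *schedule* is a pair of non-negative sequences $\{a_k\}$ and $\{\mu_k\}$ such that
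$$a_{k-1}\le(1+\nu)(a_k-\mu_k)\ \ (k\ge1),\qquad\max[\mu_k,\mu_{k+1}]\le\frac{\nu a_k}{1+\nu},\qquad a_k\le\log P, \tag{4.8}$$
and such that $a_k\le1$ whenever $j(k)=0$. Given a schedule, put
$$\gamma_k=4\cdot2^{\mu_k},\qquad S_k=2^{a_k-\mu_k},\qquad p_k=\gamma_{k+1}/4 .$$

**Construction.** At iteration $k$, apply Lemma 4.2 with $S_k$, $\gamma_k$, $p_k$ and $D_k=\bar R_k-F_k$. Set $\varphi_k=\bar R_k-\delta_{\theta_k}$, with $\theta_k$ chosen below, and answer all trials according to (4.4). Let $s_k$ correspond to the selected trial.

We check the hypotheses by induction. We have $D_0=0$, and Lemma 4.2(b) at the previous iteration gives
$$0\le D_k\le\bar R_{k-1}-F_k\le2\gamma_{k-1}S_{k-1}=8\cdot2^{a_{k-1}} .$$
Hence (4.8) implies (4.6). Lemma 4.2(b) also gives $\varphi_k'(s_k)=\gamma_{k+1}/4$ and $s_k>S_k$, so that $|\varphi_k'(0)|=\gamma_k\le4s_k^\nu$. The junction conditions of Lemma 4.1 therefore hold.

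If a cycle starts at index $b$, then $F_{b+M+1}\ge\bar R_{b+M}-16\ge F_b-16$. Since $\bar R_k\ge F_b$ throughout that cycle, we have $-16P\le\bar R_k\le0$ for $k<T$. It follows that
$$|\varphi_k|\le16P+D_k+4\gamma_kS_k\le40P .$$

Thus, once $\theta_k$ is fixed, Lemma 4.1 applied to $\varphi_0,\dots,\varphi_k$ provides an admissible problem consistent with every answer on these rays. The procedure must then select a step, and the construction continues. Applying the lemma with $m=T-1$ gives a single problem on which the deterministic procedure reproduces all $T$ iterations. This proves the iteration bound in (i).

**Hiding the ramp.** With $W_k=4\gamma_kS_k/p_k$, we have
$$S_k/(2W_k)=2^{\mu_{k+1}-\mu_k-5}.$$
Let $i_*=\max[0,\lfloor\mu_{k+1}-\mu_k-5\rfloor]$. We maintain an interval $I$ of candidates for $\theta_k$, starting from $[S_k,2S_k]$. At each of the first $i_*$ trials $s$, replace $I$ by a longest component of $I\setminus(s-W_k,s+W_k)$.

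Each replacement divides $|I|+2W_k$ by at most two. Before each of these trials we therefore have $|I|+2W_k>2^{1-i_*}S_k\ge4W_k$, so the required component exists. By Lemma 4.2(c), the answer is the same for all remaining candidates. By Lemma 4.2(b), the trial is not acceptable. After these $i_*$ trials, fix any $\theta_k\in I$. We obtain
$$n_k\ge i_*+1\ge\max[1,\mu_{k+1}-\mu_k-5]\ge(\mu_{k+1}-\mu_k)/6 . \tag{4.9}$$

**The evaluation bound in (i).** If $M=0$, then $\Phi=1$ and the schedule $a_k=\mu_k=0$ suffices.

Let $M\ge1$. Let $J$ be the largest integer in $[0,M-1]$ with $(1+\nu)^J\le\log P$, and set $\bar a=(1+\nu)^J$. Define
$$a_k=(1+\nu)^{\min[j(k),J]},\qquad\mu_k=\begin{cases}\dfrac{\nu\bar a}{1+\nu}&\text{if }J\le j(k)\le M-1\text{ and }j(k)-J\text{ is even},\\[6pt]0&\text{otherwise.}\end{cases}$$
If $\mu_k>0$, then $a_{k-1}=a_k=\bar a$ and $\mu_{k-1}=0$. For every $k\ge1$, we also have $a_{k-1}\le(1+\nu)a_k$. These facts and the choice of $J$ give (4.8). Since $a_k=1$ when $j(k)=0$, this is a schedule.

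Each cycle contains $\lceil(M-J)/2\rceil$ indices with $\mu_k>0$. By (4.9), it therefore costs at least $c(M-J)\bar a$ evaluations. By the maximality of $J$, either $J=M-1$ or $\log P<(1+\nu)\bar a$. In both cases,
$$\sum_{j=0}^M\min[(1+\nu)^j,\log P]\le\frac{1+\nu}\nu\,\bar a+(M-J)(1+\nu)\bar a\le C(M-J)\bar a .$$
As $P\ge cK$ and $\log P\ge c\log(2+K)$, the total cost is at least $cK\Phi$.

**Proof of (ii).** Use the schedule $a_k=\mu_k=0$. Then $\gamma_k=4$ and $1<s_k\le2/\alpha$. Since $\omega/\epsilon=(2L_*)^{1/\nu}\tau$, relation (4.7) gives $|\log(t_k/\tau)|\le C$.

Consecutive trials within a linesearch of Algorithm 2.1 differ by a factor of at most two. Every linesearch that starts from $t_{\rm ini}$ thus costs at least
$$1+|\log(t_k/t_{\rm ini})|\ge c(1+\lambda)$$
evaluations. This gives $N(\epsilon)\ge c(M+1)K\lambda$ for the cold start, and $N(\epsilon)\ge c\lambda$ for the warm start. Taking the worse of this problem and the one from (i) completes the proof. □

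## 5. Conclusions and perspectives

For objectives that are bounded below and have Hölder gradients, we have found the exact worst-case order of the non-monotone Goldstein method in the accuracy, the smoothness constant, the memory and the initial stepsize. A fixed memory multiplies the iteration count by $M+1$. It multiplies the evaluation count by the larger factor $\Phi$, whichever deterministic linesearch is used. Both factors disappear if the memory is shortened as in Algorithm 2.2.

Theorem 4.3 concerns deterministic linesearches along steepest-descent directions, in a dimension that grows with $(M+1)K$. This suffices for sharpness over the class (2.2). We do not know whether randomized trials, or a particular choice of gradient-related directions, can reduce $\Phi$ when the memory is fixed. The numerical effect of the safeguard also remains to be studied.
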